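# Distributed Optimization with Pairwise Constraints: Smoothed Polynomial Convergence when the Optimum Jumps One Robot at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team of robots can plan under pairwise constraints by raising penalty weights slowly and replanning one robot at a time. Bhattacharya, Kumar and Likhachev analyzed the global optimality of this method under the hypothesis that every change of weights moves the penalized optimum in a single robot. We show that, once the costs carry a small random quadratic perturbation, this hypothesis is needed only where the penalized optimum is discontinuous. We work in finite dimension, with $C^4$ data, superlinear costs and nonnegative constraint functions. With high probability, if every jump of the perturbed problem's penalized optimum involves only one robot, then exact replanning in random order converges to its global optimum. The number of iterations is a polynomial, of large degree, in the dimension, a bound on the data, the inverse accuracy and the inverse size of the perturbation. Neither local convexity nor nondegeneracy is assumed. For almost every perturbation, the condition on jumps is also necessary for tracking the penalized optimum in small steps. Without the perturbation, even jump-free problems have no polynomial algorithm unless NP = RP.**

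## I. Introduction

Planning for several robots is often posed as minimizing a sum of individual costs under constraints between pairs of trajectories, such as rendezvous, communication range or separation. The joint space grows exponentially with the team, and the problem is rarely convex. It is therefore useful to know when single-robot planning is enough to find a global optimum.

Bhattacharya, Kumar and Likhachev [1] start from the unconstrained plans, increase the penalty weights gradually, and let one robot replan after each increase. Their Theorems 1 and 2 assert optimality at each iteration and convergence, provided that every increase is an *Ascent Direction* and a *Separable Optimal Flow*. The latter forces all but one robot of the penalized optimum to stand still. They give no iteration bound and leave the existence of such flows open. We show in Section V that, under their assumptions, such a flow never takes a robot away from the critical points of its own cost.

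Later guarantees are of several kinds. Decomposition with nonconvex cuts finds global optima without a hypothesis like ours, but with bounds exponential in the number of coupling variables [2, 3]. Distributed first-order methods reach stationary points, or global optima under a Polyak–Łojasiewicz inequality [4]. Closest to our setting, parametric decomposition [5] and graduated optimization [6] follow a path of solutions. They assume strong regularity or local strong convexity along the path, and their bounds depend on the assumed constants. Singularity theory describes generic paths without quantitative bounds [7]. Polynomial smoothed bounds for path following are known for linear programs [8] and complex polynomial systems [9].

Here we prove a polynomial smoothed bound for the algorithm of [1] on smooth nonconvex problems. The hypothesis on the path is qualitative. Any number of robots may move continuously, and only the jumps have to be confined to one robot. The conditioning of the path is proved rather than assumed. To our knowledge, such a bound was not known even for paths without jumps. Our setting is narrower than that of [1] in that we require finite dimension, four derivatives, superlinear costs and a perturbation.

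## II. Problem Definition

### A. The Optimization Problem

Robot $i\in\{1,\dots,N\}$ chooses a trajectory $\pi_i\in\mathbb R^{d_i}$. A *plan* is a tuple $\pi=(\pi_1,\dots,\pi_N)\in\mathbb R^n$, where $n=\sum_i d_i$. We seek

$$c^*=\min_\pi\ \sum_i c_i(\pi_i)\quad\text{subject to}\quad \Omega_{ij}(\pi_i,\pi_j)=0\ \text{ for all pairs }\{i,j\}.\tag{1}$$

We write $c=\sum_i c_i$ and $\Omega=\sum_{\{i,j\}}\Omega_{ij}$.

### B. Problem Assumptions

1. The functions $\Omega_{ij}$ are nonnegative and $C^4$, and a feasible plan exists. A smooth equality $h=0$ can be entered as $h^2$, and an inequality $h\le0$ as $\max(0,h)^5$.

2. The costs have the form
$$c_i(\pi_i)=c_i^0(\pi_i)+\tfrac q2|\pi_i|^2-\langle v_i,\pi_i\rangle .\tag{2}$$
The *nominal costs* $c_i^0$ are arbitrary $C^4$ functions with $c_i^0(\pi_i)/|\pi_i|\to\infty$ as $|\pi_i|\to\infty$. The *perturbation* $\omega=(v,q)$ is drawn once, uniformly from $[0,\sigma]^{n+1}$, where $0<\sigma\le1$. Problem (1) always refers to the perturbed costs.

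3. A number $B\ge1$ bounds the data, for every $\omega$ in the cube, as follows. The set $\{c\le c^*+1\}$ lies in the ball $\mathbb B=\{|\pi|\le B\}$. On the ball of radius $B+1$, the function $\Omega$ and the derivatives of $c$ and $\Omega$ of orders one to four have operator norm at most $B$.

The first two assumptions imply that some such $B$ exists.

## III. The Algorithm

Figure 1 is the algorithm of [1] with a random order of robots and a common weight $t$ on all constraints. No step direction is computed. Each subproblem is solved globally, with ties broken arbitrarily.

> **procedure** DistributedOptimization()
>
> 1. Set $t_0=0$ and $\pi_i^0\in\arg\min c_i$ for every $i$.
> 2. For $k=0,1,2,\dots$ repeat Lines 3–6.
> 3. Set $t_{k+1}=t_k+\eta_k$.
> 4. Draw $r$ uniformly from $\{1,\dots,N\}$, independently of the past.
> 5. Compute $\pi_r^{k+1}\in\arg\min_{\pi_r}\big[c_r(\pi_r)+t_{k+1}\sum_{i\ne r}\Omega_{ir}(\pi_i^k,\pi_r)\big]$.
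> 6. Set $\pi_i^{k+1}=\pi_i^k$ for $i\ne r$.

Fig. 1. Single-robot replanning with increasing weight.

The steps $\eta_k>0$ are specified in Theorems 2 and 3.

## IV. Theoretical Analysis

Theorem 1 is the central estimate. Theorems 2 and 3 derive from it the counterparts of Theorems 1 and 2 of [1]. Theorem 4 is a converse.

### A. Notations and preliminaries

The penalized objective, its minimum and the *gap* of a plan are

$$f_t=c+t\Omega,\qquad \Psi(t)=\min f_t,\qquad e_t=f_t-\Psi(t).$$

"Minimizer" means global minimizer unless a smaller domain is named. The plan $\pi$ without robot $r$ is denoted by $\pi_{-r}$. The *gain* $G_t(\pi)$ is the largest decrease of $f_t$ obtainable from $\pi$ by changing one robot's trajectory.

For $T\ge1$ we call $\Gamma$ *admissible* if

$$\Gamma\ge\max\{100,\ n,\ (1+T)B,\ 1/\sigma\}.$$

We put $a=410$ and $\theta=\Gamma^{-a}$. No attempt is made to optimize this exponent.

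Let $s,t\in[0,T]$. The derivatives of $f_t$ of orders one to four are bounded by $\Gamma$ on the ball of radius $B+1$. Since $c\le f_t$ and $\Psi(t)\le c^*$, every plan with $e_t\le1$ lies in $\mathbb B$. Since $0\le\Omega\le\Gamma$ there,

$$|e_t(x)-e_s(x)|\le\Gamma|t-s|\qquad(x\in\mathbb B).\tag{3}$$

### B. Theorems

**Definition 1:** [*Separable Jumps*] A *jump* is a pair of distinct minimizers $z,z'$ of the same $f_t$. Its *defect* is $\min_r|z_{-r}-z'_{-r}|$. Let $\zeta(T)$ be the supremum of the defects for $t\in[0,T]$, with $\zeta(T)=0$ if there is no jump. The problem has *Separable Jumps* on $[0,T]$ if $\zeta(T)=0$.

This condition places no restriction on local minima that are not global.

**Theorem 1:** [*Progress by a Single Robot*] Under the Problem Assumptions, let $\Gamma$ be admissible for $T$. With probability at least $1-\Gamma^{-2}$ over $\omega$, every $t\in[0,T]$ and every plan $y$ with $e_t(y)\le\theta$ satisfy

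$$G_t(y)\ \ge\ \theta\,e_t(y)-\zeta(T)^2.\tag{4}$$

*Proof:* See Appendix A. ∎

With Separable Jumps, some robot can thus remove an inverse polynomial fraction of the global gap whenever that gap is below an inverse polynomial threshold.

**Theorem 2:** [*Near-optimality at each Iteration*] Under the Problem Assumptions, let $T$ be a positive integer and let $\Gamma$ be admissible. Take $\eta_k=1/m$ for an integer $m\ge\Gamma^{2a+5}$. With probability at least $1-2\Gamma^{-2}$ over $\omega$ and the order of the robots, the following implication holds: if $\zeta(T)\le\theta/2$, then

$$e_{t_k}(\pi^k)\le\Gamma^{a+3}\Big(\zeta(T)^2+\frac{\ln m}{m}\Big)\qquad\text{for all }k\le mT .$$

*Proof:* See Appendix B. ∎

**Theorem 3:** [*Convergence in Polynomially Many Iterations*] Under the Problem Assumptions, fix an integer $\Lambda\ge\max\{100,n,B,1/\sigma\}$. In stage $j=1,2,\dots$, raise $t$ from $j-1$ to $j$ in $((j+1)\Lambda)^{4a}$ equal steps. With probability at least $1-2\Lambda^{-2}$, both of the following hold.

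i. For every positive integer $T$, if the problem has Separable Jumps on $[0,T]$, then the plan $\pi$ at the end of stage $T$ satisfies
$$c(\pi)\le c^*+1/T,\qquad \Omega(\pi)\le 3B^2/T .$$
It is reached within $((T+1)\Lambda)^{4a+1}$ iterations.

ii. If the problem has Separable Jumps on every $[0,T]$, then $\pi^k$ converges to the unique optimal solution of (1).

*Proof:* See Appendix C. ∎

These theorems bound the probability that the hypothesis holds and the conclusion fails. They do not assert that the hypothesis is likely. Section V-B gives a nonconvex family in which it holds almost surely.

**Theorem 4:** [*Necessity of Separable Jumps*] Under the Problem Assumptions, fix $T\ge1$. For almost every $\omega$ with $\zeta(T)>0$ there is an $\varepsilon>0$ with the following property. Let $0=t_0\le\dots\le t_K=T$ have steps at most $\varepsilon$, and let $\pi^0,\dots,\pi^K$ be plans in which consecutive members differ in at most one robot. Then $e_{t_k}(\pi^k)>\varepsilon$ for some $k$.

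*Proof:* See Appendix D. ∎

For almost every perturbation, then, Separable Jumps is exactly the condition under which single-robot changes and small steps can follow the penalized optimum with arbitrary accuracy.

The proofs never use that the terms of $\Omega$ involve only two robots. If Line 5 includes every term that involves robot $r$, all four theorems hold for constraints on any number of robots. This extension was also left open in [1].

## V. Results

This section examines the hypothesis analytically. We report no experiments.

### A. Comparison with Separable Optimal Flows

Assumption 4.ii of [1] makes each constraint function invariant under a common translation of its two arguments. By Theorem 1 of [1], a run along Separable Optimal Flows satisfies the hypotheses of the next proposition.

**Proposition 1:** Let all trajectories lie in one space, let the costs be differentiable, and let the constraint functions be translation invariant. Suppose that $\pi^0$ minimizes $c$, that each $\pi^k$ minimizes $c+\sum W_{ij}^k\Omega_{ij}$ for some weights, and that consecutive plans differ in at most one robot. Then $\nabla c_i(\pi_i^k)=0$ for all $i$ and $k$.

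*Proof:* Translating all robots together leaves the penalties unchanged, so minimality gives $\sum_i\nabla c_i(\pi_i^k)=0$. Every term vanishes at $k=0$. At most one term changes in each iteration, so it must remain zero. ∎

For strictly convex costs, such a run never leaves the unconstrained plan.

The proofs in [1] also treat the Lagrangian minimizer as a single-valued function of the weights. This alone implies our hypothesis. The implication is immediate for nonnegative constraint functions, and constraints that change sign can be squared.

**Proposition 2:** Let $h=(h_{ij})$ be continuous, and let $c$ be as in (2). If $c+\langle W,h\rangle$ has exactly one minimizer $\Pi(W)$ for every real weight vector $W$, then $c+t|h|^2$ has exactly one minimizer for every $t\ge0$.

*Proof:* The minimum value $\psi(W)$ is finite and concave. The inequality $c+\langle W,h\rangle\ge\frac12c+\frac12\psi(2W)$ shows that $\Pi$ is locally bounded. Danskin's theorem then gives $\nabla\psi(W)=h(\Pi(W))$.

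The case $t=0$ is the case $W=0$. For $t>0$, let $W$ maximize $\psi(W)-|W|^2/(4t)$. Then $W=2t\,h(\Pi(W))$, and hence

$$c+t|h|^2=c+\langle W,h\rangle+t\,|h-h(\Pi(W))|^2+\text{const}.$$

The only minimizer of the right side is $\Pi(W)$. ∎

### B. Distance constraints on an arbitrary graph

Let all trajectories lie in $\mathbb R^d$ with $d\ge N$, and let $c_i^0=w_i|\pi_i-g_i|^2$ with $w_i>0$. Take $\Omega_{ij}=\varphi_{ij}(|\pi_i-\pi_j|^2)$, with $\varphi_{ij}$ convex, nonnegative and $C^4$. This covers lower bounds, upper bounds and equalities on the Euclidean distances between trajectories. The feasible set is in general nonconvex.

**Proposition 3:** For almost every $\omega$, these problems have no jump at any $t\ge0$.

*Proof:* We use a Gram matrix argument familiar from factorized semidefinite programming [10]. Arrange the trajectories as the rows of a matrix $X$. Then $f_t(X)=h(XX^\top)-\operatorname{tr}(U^\top X)$, where $h$ is convex and $U$ has rows $2w_ig_i+v_i$. Almost surely $U$ has rank $N$.

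At a minimizer, $2SX=U$ with $S=\nabla h(XX^\top)$. Thus $S$ is invertible and $X$ has rank $N$. Comparing $X$ with $X(I-2\xi\xi^\top)$ for unit vectors $\xi$ gives $X^\top SX\succeq0$, so $S\succ0$. By convexity of $h$, every $Y\ne X$ satisfies

$$f_t(Y)-f_t(X)\ge\operatorname{tr}\big((Y-X)^\top S(Y-X)\big)>0.\qquad∎$$

Theorem 3 therefore applies to every feasible problem of this family. By Proposition 1, a Separable Optimal Flow solves such a problem only if its unconstrained plan is already feasible.

### C. Problems without perturbation

**Proposition 4:** Unless NP = RP, no randomized polynomial-time algorithm finds a plan with $\Omega\le1/200$ for all explicitly given, feasible, jump-free problems with $\omega=0$. This remains true with $d_i\le7$ and $B$ polynomial in $N$.

*Proof:* Take a 3-CNF formula with exactly one satisfying assignment. Finding that assignment in randomized polynomial time would imply NP = RP [11]. Give each clause $i$ a robot, with one coordinate $\pi_{i\alpha}$ for each assignment $\alpha$ of the clause's variables that satisfies it. Let $c_i=|\pi_i|^2$ and

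$$\Omega=\sum_i(|\pi_i|^2-1)^2+\sum_{i,\alpha}\max(0,-\pi_{i\alpha})^6+\sum(\pi_{i\alpha}\pi_{j\alpha'})^2 .$$

The last sum runs over conflicting pairs of assignments, including pairs within one clause. Every term involves at most two robots, and $B$ is polynomial in $N$.

The cost plus $t$ times the first sum is least exactly when every $|\pi_i|^2$ equals $\varrho^2=\max(0,1-1/(2t))$, read as $0$ at $t=0$. Among these plans, the other two sums vanish only at $\varrho$ times the indicator vector of the satisfying assignment. So there is no jump.

If $\Omega\le1/200$, each robot has a coordinate whose square is at least $1/14$. No two of these coordinates conflict, because $1/196>1/200$. They reveal the satisfying assignment. ∎

## VI. Conclusion

For smooth, finite-dimensional, randomly perturbed problems, single-robot replanning needs separability only at the jumps of the penalized optimum. That condition is almost surely necessary for tracking, and with high probability it yields convergence to the global optimum at a polynomial rate. The degree we obtain is far too large to prescribe practical step sizes, and we give no general test for the condition. Smaller exponents, nonsmooth costs and infinite-dimensional trajectories remain open.

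## VII. Appendix

### A. Proof of Theorem 1

Write $c^0=\sum_i c_i^0$ and $F_t=c^0+t\Omega$. Lemmas 1 and 2 control the curvature at minimizers. Lemmas 3 and 4 control near-ties between distant plans.

The first lemma uses the area formula [12] on a set of points touched by paraboloids, an idea from the Alexandrov–Bakelman–Pucci method [13]. Call $x$ a *low point* of $f_t$ if $\nabla f_t(x)=0$, $\nabla^2f_t(x)\succeq0$ and $e_t(x)\le\Gamma^{-14}$.

**Lemma 1:** Fix $t\in[0,T]$ and $0<u\le\Gamma^{-4}$. The probability that $f_t$ has a low point whose Hessian has an eigenvalue at most $u$ is at most $\Gamma^8u^2$.

*Proof:* Put $h=\Gamma^{-4}$, and let $\lambda(x)$ be the least eigenvalue of $\nabla^2F_t(x)$. The map

$$\Phi(x,q)=(\nabla F_t(x)+qx,\ q)$$

has Jacobian $J(x,q)=\det(\nabla^2F_t(x)+qI)$. The point $x$ is stationary for the perturbation $(v,q)$ exactly when $(v,q)=\Phi(x,q)$.

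Let $Z$ be the compact set of pairs $(x,q)$ such that $\Phi(x,q)$ lies in the cube and $x$ is a low point of the stated kind for that perturbation. We must bound the volume of $\Phi(Z)$. On $Z$ we have $0\le\lambda(x)+q\le u$. Define

$$Z'=\{(x,q'):\ (x,q)\in Z\text{ for some }q,\quad 2h<\lambda(x)+q'\le3h\}.$$

For such $x,q,q'$ we have $h<q'-q\le3h$. Comparing eigenvalues gives $0\le J(x,q)\le\frac{u}{2h}J(x,q')$. Over each such $x$, the fibre of $Z$ has length at most $u$ and the fibre of $Z'$ has length $h$. Therefore

$$\operatorname{vol}\Phi(Z)\le\int_ZJ\le\frac{u^2}{2h^2}\int_{Z'}J.\tag{5}$$

We claim that $\Phi$ is injective on $Z'$. For $(x,q)\in Z$ and the perturbation $\Phi(x,q)$,

$$f_t(y)+\tfrac h2|y-x|^2\ge f_t(x)\qquad(y\in\mathbb B).$$

If $|y-x|\le3h/\Gamma$, this follows from the Taylor bound $f_t(y)-f_t(x)\ge-\Gamma|y-x|^3/6$. Otherwise $\frac h2|y-x|^2\ge h^3/\Gamma^2\ge e_t(x)$.

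Since $q'-q>h$, the point $x$ is the unique minimizer over $\mathbb B$ of $f_t(y)+\frac{q'-q}2|y-x|^2$. Up to a constant, this is the penalized objective with perturbation $\Phi(x,q')$. Hence $\Phi(x,q')$ determines $x$, which proves the claim.

The set $\Phi(Z')$ lies in the cube enlarged by $3h\Gamma$ on each side. Thus

$$\int_{Z'}J\le(\sigma+6h\Gamma)^{n+1}\le\sigma^{n+1}(1+6\Gamma^{-2})^{\Gamma+1}\le2\sigma^{n+1}.$$

Substituting in (5) and dividing by $\sigma^{n+1}$ completes the proof. ∎

The next lemma covers all weights at once. A minimizer with least eigenvalue about $u$ persists as a low point over a weight interval of length about $u^{3/2}$, whereas Lemma 1 gives a probability of order $u^2$. The use of the Hessian norm follows [14].

**Lemma 2:** Let $\mu=\Gamma^{-30}$. Except with probability $28\Gamma^{-3}$, we have $\nabla^2f_t(x)\succeq\mu I$ for every $t\in[0,T]$ and every minimizer $x$ of $f_t$.

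*Proof:* Let $x$ minimize $f_t$, and let $\lambda\ge0$ be the least eigenvalue of $H=\nabla^2f_t(x)$.

*Case 1: $u/2<\lambda\le u$, where $u=2^{-k}\mu$ for an integer $k\ge0$.* Put $\|w\|^2=w^\top Hw$, so that $\|w\|^2\ge\lambda|w|^2$. If $\|w\|=\lambda$, then $|w|^2\le\lambda$. Expanding both inequalities $f_t(x\pm w)\ge f_t(x)$ gives

$$|D^3f_t(x)[w,w,w]|\le3\lambda^2+\Gamma\lambda^2/4\le\Gamma\lambda^2 .$$

A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [14, Appendix 1]. So $D^3f_t(x)$ has norm at most $\Gamma/\lambda$ with respect to $\|\cdot\|$.

Let $\Delta=u^{3/2}\Gamma^{-3}$, and choose a multiple $s\in[0,T]$ of $\Delta$ with $|s-t|\le\Delta$. On the ellipsoid $\|w\|\le\lambda/(8\Gamma)$, every vector $\xi$ satisfies

$$\big|\nabla^2f_s(x+w)[\xi,\xi]-\|\xi\|^2\big|\le\Big(\frac18+\frac1{128\Gamma}+\frac{\Gamma\Delta}\lambda\Big)\|\xi\|^2\le\frac12\|\xi\|^2 .$$

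Also $\nabla f_s(x)=(s-t)\nabla\Omega(x)$. On the boundary of the ellipsoid we therefore have

$$f_s(x+w)-f_s(x)\ge\tfrac14\|w\|^2-\Gamma\Delta\lambda^{-1/2}\|w\|>0,$$

because $\lambda^{3/2}>32\Gamma^2\Delta$ when $\Gamma\ge100$.

The minimum of $f_s$ over the ellipsoid is thus attained in its interior. The Hessian there lies between $H/2$ and $3H/2$, and the gap is at most $e_s(x)\le\Gamma\Delta$ by (3). This is a low point of $f_s$ with an eigenvalue at most $2u$.

There are at most $2\Gamma/\Delta$ possible values of $s$. By Lemma 1, this case has probability at most $8\Gamma^{12}\sqrt u$ for a given $k$. The sum over $k$ is at most $28\Gamma^{-3}$.

*Case 2: $\lambda=0$.* Let $\ell(x,t)$ be the least eigenvalue of $\nabla^2F_t(x)$. Then $\omega=\Theta(x,t)$, where

$$\Theta(x,t)=\big(\nabla F_t(x)-\ell(x,t)x,\ -\ell(x,t)\big)$$

is a locally Lipschitz map of $\mathbb R^{n+1}$ into itself. Let $\xi$ be a unit null vector of $H$. Minimality forces $D^3f_t(x)[\xi,\xi,\xi]=0$. Hence, for both signs of $s$,

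$$\ell(x+s\xi,t)\le\nabla^2F_t(x+s\xi)[\xi,\xi]=\ell(x,t)+o(s).$$

If $\Theta$ is differentiable at $(x,t)$, then the derivative of $\ell$ along $(\xi,0)$ vanishes, and so $D\Theta(x,t)(\xi,0)=(H\xi,0)=0$. Thus $\omega$ is the image of a point at which $\Theta$ is nondifferentiable or singular. Such images form a null set, by Rademacher's theorem and the area formula. ∎

The third lemma is a continuous form of the isolation principle [15]. Related stability estimates appear in [16].

**Lemma 3:** Let $Y$ be a compact metric space. Let $g:Y\to\mathbb R$ and $\phi:Y\to[-\Gamma^2,\Gamma^2]^{n+1}$ be continuous and independent of $\omega$, and let $\delta,s>0$. Except with probability $36\Gamma^4\delta/s^2$, any two points $y,y'$ at which $g-\langle\omega,\phi\rangle$ is within $\delta$ of its minimum satisfy $|\phi(y)-\phi(y')|_\infty\le s$.

*Proof:* Fix all coordinates of $\omega$ except $\omega_l$. The function $M(\omega_l)=\max_Y(\langle\omega,\phi\rangle-g)$ is convex, with slopes in $[-\Gamma^2,\Gamma^2]$. Put $b=3\delta/s$. If two such points have values of $\phi_l$ more than $s$ apart, then

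$$M(\omega_l+b)+M(\omega_l-b)-2M(\omega_l)\ge bs-2\delta=\delta .$$

The left side is always nonnegative, and its integral over $\mathbb R$ is at most $2\Gamma^2b^2$. The event therefore has probability at most $18\Gamma^2\delta/(\sigma s^2)$. Sum over the $n+1\le2\Gamma$ coordinates. ∎

A union bound over weights spaced $\delta$ apart would cancel the factor $\delta$ in Lemma 3. An auxiliary quadratic term lets us use spacing $\sqrt\delta$ instead. The resulting lemma is a quantitative relative of the Ewald–Larman–Rogers theorem on segments in the boundary of a convex body [17].

A *mixture* is a probability distribution $\nu$ on at most two points of $\mathbb B$, and $E_\nu$ denotes its mean. Given $\delta$, the *grid weights* are $T$ and the multiples of $\sqrt\delta$ in $[0,T]$.

**Lemma 4:** Let $0<\delta\le1$. Except with probability $\Gamma^{-3}$, the following holds for all $t\in[0,T]$, all $y$ with $e_t(y)\le\delta$, and all mixtures $\nu$ of minimizers of $f_t$. If $t$ is a grid weight, or if $|E_\nu\Omega-\Omega(y)|\le\sqrt\delta$, then

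$$E_\nu|x-y|^2\le\Gamma^7\delta^{1/4}.$$

*Proof:* Apply Lemma 3 on the compact space of all mixtures, with $\phi(\nu)=E_\nu(x,-|x|^2/2)$, tolerance $3\delta$, and $s=\Gamma^5\delta^{1/4}$. For $g$ use each function $E_\nu F_t$ with $t$ a grid weight, and each function

$$g_p(\nu)=E_\nu c^0+p\,E_\nu\Omega+\tfrac12(E_\nu\Omega)^2$$

with $p$ a multiple of $\sqrt\delta$ in $[-B,T]$. There are at most $3\Gamma/\sqrt\delta$ functions. The total failure probability is at most $324\Gamma^{-5}\le\Gamma^{-3}$.

If $t$ is a grid weight, both $\nu$ and the point mass at $y$ are within $\delta$ of the minimum for $g=E_\nu F_t$. In the other case, choose $p$ within $\sqrt\delta$ of $t-\Omega(y)$. Every mixture $\nu'$ satisfies

$$g_p(\nu')-\langle\omega,\phi(\nu')\rangle=E_{\nu'}e_t+\tfrac12(E_{\nu'}\Omega+p-t)^2+\text{const}.$$

The first two terms on the right are nonnegative. Their sum is at most $3\delta$ both for $\nu$ and for the point mass at $y$.

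In either case the two values of $\phi$ differ by at most $s$ in each coordinate. Hence

$$E_\nu|x-y|^2=E_\nu|x|^2-|y|^2-2\langle y,E_\nu x-y\rangle\le2s+2\Gamma\sqrt n\,s\le\Gamma^2s.\qquad∎$$

We now prove the theorem. Set

$$\rho=\frac\mu{4\Gamma},\qquad\beta=\frac{\rho^4}{\Gamma^{14}},\qquad A=\frac{\Gamma^4}{\mu^2},\qquad\delta=\Big(\frac\beta{2A}\Big)^2 .$$

Then $\theta\le\delta\le\beta^2$ and $3\Gamma A/\beta\le1/\theta$. Assume the conclusion of Lemma 2, and that of Lemma 4 for both tolerances $\beta^2$ and $\delta$. This excludes probability at most $30\Gamma^{-3}\le\Gamma^{-2}$.

*Step 1: Every jump changes $\Omega$ by more than $\beta$.* Suppose two minimizers of the same $f_t$ have values of $\Omega$ within $\beta$ of each other. By Lemma 4 their squared distance is at most $\Gamma^7\sqrt\beta=\rho^2$. By Lemma 2, $f_t$ is strictly convex on the ball of radius $\rho$ about either one. So they coincide.

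*Step 2: A plan with small gap is near a minimizer for a nearby weight.* Let $e_t(y)\le\theta$. Take consecutive grid weights, for tolerance $\delta$, that enclose $t$. Let $t'$ minimize $s\mapsto e_s(y)$ between them. Then $|t'-t|\le\sqrt\delta$ and $e_{t'}(y)\le\delta$.

If $t'$ is not a grid weight, then $\Omega(y)$ lies between the one-sided derivatives of $\Psi$ at $t'$. By Danskin's theorem these are the least and greatest values of $\Omega$ on the minimizers of $f_{t'}$. So some mixture of minimizers has $E_\nu\Omega=\Omega(y)$. Whether or not $t'$ is a grid weight, Lemma 4 now gives a minimizer $z$ of $f_{t'}$ with $|y-z|\le\rho$.

*Step 3: Following the local minimum.* Let $U$ be the closed ball of radius $\rho$ about $z$. For $s$ between $t'$ and $t$, the Hessian of $f_s$ on $U$ is at least $(\mu-\Gamma\rho-\Gamma\sqrt\delta)I\succeq\frac\mu2I$. The minimizer $x(s)$ of $f_s$ over $U$ is therefore unique and continuous in $s$, with $x(t')=z$. Strong convexity gives

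$$|w-x(s)|\le\tfrac2\mu|\nabla f_s(w)|\qquad(w\in U).\tag{6}$$

Taking $w=z$ yields $|z-x(s)|\le2\Gamma\sqrt\delta/\mu<\rho$, so $x(s)$ is interior to $U$.

Among the weights $s$ between $t'$ and $t$ for which $x(s)$ is a global minimizer, let $\tau$ be the closest to $t$. Write

$$\alpha=|t-\tau|\le\sqrt\delta,\qquad D=|y-x(\tau)|,\qquad G=G_t(y),\qquad\zeta=\zeta(T).$$

We may assume $\zeta<1/2$, since otherwise (4) is trivial. A gradient step of size $1/\Gamma$ by the robot with the largest partial gradient shows that $|\nabla f_t(y)|^2\le2\Gamma^2G$. From (6) and (3) we obtain

$$D^2\le\frac4{\mu^2}\big(|\nabla f_t(y)|+\Gamma\alpha\big)^2\le\frac{16\Gamma^2}{\mu^2}(G+\alpha^2),\qquad e_t(y)\le\frac\Gamma2D^2+\Gamma\alpha.\tag{7}$$

*Step 4: Crossing a jump.* Suppose $\alpha>0$. For $s$ strictly between $\tau$ and $t$, any minimizer $z_s$ of $f_s$ lies outside $U$. Adding the optimality inequalities at $s$ and $\tau$ gives

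$$(s-\tau)\big(\Omega(x(\tau))-\Omega(z_s)\big)\ge0 .$$

A limit point $z'$ of $z_s$ as $s\to\tau$ is a minimizer of $f_\tau$ different from $x(\tau)$. By Step 1,

$$(t-\tau)\big(\Omega(x(\tau))-\Omega(z')\big)\ge\alpha\beta .$$

Choose $r$ with $|x(\tau)_{-r}-z'_{-r}|\le\zeta$. Let $y'$ be obtained from $y$ by giving robot $r$ the trajectory $z'_r$. Then $|y'-z'|\le D+\zeta<1$, and

$$\begin{aligned}G\ge f_t(y)-f_t(y')&=e_\tau(y)-e_\tau(y')+(t-\tau)\big(\Omega(y)-\Omega(y')\big)\\&\ge-\tfrac\Gamma2(D+\zeta)^2+\alpha\beta-2\Gamma\alpha(D+\zeta)\\&\ge\alpha\beta-2\Gamma(D+\zeta)^2-\Gamma\alpha^2 .\end{aligned}$$

Together with (7), this gives

$$\alpha\beta\le\frac{65\Gamma^3}{\mu^2}(G+\zeta^2+\alpha^2)\le A(G+\zeta^2+\alpha^2).$$

Since $A\alpha\le\beta/2$, it follows that

$$\alpha\le\frac{2A}\beta(G+\zeta^2),\qquad\alpha^2\le G+\zeta^2 .$$

Both inequalities also hold when $\alpha=0$. Substituting them in (7) yields

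$$e_t(y)\le\Big(\frac{16\Gamma^3}{\mu^2}+\frac{2\Gamma A}\beta\Big)(G+\zeta^2)\le\frac{3\Gamma A}\beta(G+\zeta^2)\le\frac{G+\zeta^2}\theta .$$

This is (4). ∎

### B. Proof of Theorem 2

Divide the iterations into consecutive windows of length $P=\lceil2\Gamma\ln m\rceil$. Call an iteration *good* if Line 4 draws a robot that attains $G_{t_{k+1}}(\pi^k)$. Given the past, this has probability at least $1/\Gamma$. A full window therefore lacks a good iteration with probability at most $m^{-2}$. Except with probability $T/m\le\Gamma^{-2}$, every full window contains one. Assume this and the conclusion of Theorem 1.

Put $b=\Gamma P/m+\zeta(T)^2$. By (3), a weight update raises the gap by at most $\Gamma/m$, and replanning never raises it. Suppose a window starts with gap $g$, where $g+b\le\theta$. Then all its gaps are at most $g+b$. If the window is full, applying (4) at a good iteration shows that it ends with gap at most $(1-\theta)g+b$.

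Suppose the initial gap $g_0$ satisfies $g_0+2b/\theta\le\theta$. By induction, every iterate from the end of the $w$-th full window onward, for $w\ge0$, satisfies

$$e_{t_k}(\pi^k)\le(1-\theta)^wg_0+2b/\theta.\tag{8}$$

Here $g_0=0$ and $b\le3\Gamma^2(\ln m)/m+\zeta(T)^2$. The bound on $m$ gives $(\ln m)/m\le\theta^2\Gamma^{-3}$, so $b\le\theta^2/2$. Thus (8) applies and gives the stated estimate. ∎

### C. Proof of Theorem 3

The number $\Gamma_j=(j+1)\Lambda$ is admissible for $T=j$. Put $\theta_j=\Gamma_j^{-a}$ and $m_j=\theta_j^{-4}$. In stage $j$ we use the two events of Appendix B with these parameters. The total failure probability is at most $\sum_{j\ge1}2\Gamma_j^{-2}\le2\Lambda^{-2}$.

Suppose $\zeta(j)=0$ and that stage $j$ starts with gap at most $\theta_j/2$, as stage 1 does. In this stage $2b/\theta_j\le\theta_j^2/4$, and there are at least $\theta_j^{-3}$ full windows. By (8), all gaps in the stage are at most $\theta_j$, and the last is at most $\theta_j^2/2$. Since $\Gamma_{j+1}\le\Gamma_j^2$, the last gap is at most $\theta_{j+1}/2$, and the induction continues.

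Consequently, if $\zeta(j)=0$, every iterate of stage $j$ lies in $\mathbb B$ and satisfies

$$c(\pi^k)+t_k\Omega(\pi^k)\le\Psi(t_k)+\theta_j\le c^*+1/j .$$

On $\mathbb B$ we have $c\ge c^*-2B^2$. This gives both inequalities of part i, and summing the stage lengths gives the iteration count.

Under the hypothesis of part ii, the same bounds show that every limit point of the bounded sequence $\pi^k$ is feasible and optimal. Apply Lemma 3 to the feasible plans in $\mathbb B$, with $g=c^0$ and $\phi(x)=(x,-|x|^2/2)$, and let first $\delta$ and then $s$ tend to zero. This shows that the optimal plan is almost surely unique, so the sequence converges to it. ∎

### D. Proof of Theorem 4

Apply Lemma 4 with $\delta=\Gamma^{-32}$ for all admissible integers $\Gamma$. By the Borel–Cantelli lemma, almost surely its conclusion holds for all large $\Gamma$, with right side $1/\Gamma$. Three facts follow.

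1. The minimizers of $f_0$ and $f_T$ are unique.
2. Distinct minimizers of the same $f_t$ have distinct values of $\Omega$.
3. No $f_t$ has three minimizers. Otherwise the one with the middle value of $\Omega$ would match a mixture of the other two, and its mean squared distance from that mixture would be positive.

If $\zeta(T)>0$, there is therefore a $\tau\in(0,T)$ with exactly two minimizers $z^-$ and $z^+$, differing in at least two robots and with $\Omega(z^-)>\Omega(z^+)$. Choose open neighborhoods $U^\pm$ of them and a number $b>0$ such that:

- every plan in $U^-$ differs from every plan in $U^+$ in at least two robots;
- $\Omega>\Omega(z^+)+b$ on $U^-$, and $\Omega<\Omega(z^-)-b$ on $U^+$.

By compactness there is an $\alpha>0$ with $[\tau-\alpha,\tau+\alpha]\subset[0,T]$ such that $\{e_t\le\alpha\}\subset U^-\cup U^+$ whenever $|t-\tau|\le\alpha$. Comparison with $z^+$ gives $e_t\ge\alpha b/2$ on $U^-$ for $t\ge\tau+\alpha/2$. Comparison with $z^-$ gives the same bound on $U^+$ for $t\le\tau-\alpha/2$.

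Take $\varepsilon<\min(\alpha/2,\alpha b/2)$, and suppose all gaps of the sequence are at most $\varepsilon$. The sequence is then in $U^-$ at some weight in $[\tau-\alpha,\tau-\alpha/2]$ and in $U^+$ at some weight in $[\tau+\alpha/2,\tau+\alpha]$. In between it stays in $U^-\cup U^+$. Some step must therefore change at least two robots, a contradiction. ∎
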